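\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage{hyperref}

\newcommand{\FF}{\mathbb{F}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Adv}{\mathsf{Adv}}
\newcommand{\Tnoise}{\mathsf{T}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\RM}{RM}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\ev}{ev}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Near}{Near}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\val}{val}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{conjecture}[theorem]{Conjecture}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

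\title{The Polynomial-Time Low-Degree Conjecture Fails\\ up to the Information-Theoretic Limit of Adversarial Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The low-degree conjecture asserts that a permutation-invariant distribution that fools low-degree polynomials cannot be efficiently distinguished from $G(n,1/2)$ after noise is added. Mao disproved it with distributions that fool degree $\Theta((\log n)^{r-1})$. His test is proved to withstand independent resampling at a small rate, which tends to zero as $r$ grows. One could therefore hope to rescue the conjecture by asking for more noise, or for worst-case noise.

We show that neither change helps. For every fixed $r$ and all $\delta_0+\delta_1<1/2$, we construct a permutation-invariant graph distribution whose marginals on $(\log n)^r$ edges are exactly uniform. A randomized polynomial-time test distinguishes it from $G(n,1/2)$ even when an unbounded adversary alters a $\delta_1$ fraction of the vertex pairs of a planted sample and a $\delta_0$ fraction of those of a null sample. The constant $1/2$ is optimal for tests of any running time. In particular, the conjecture fails for $G(n,1/2)$ at every resampling rate below one. With the same noise tolerance, time $n^{O(\log\log n)}$ suffices against degree $n^{\Omega(1)}$.

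The construction spreads each symbol of a punctured Reed--Muller code over a small group of vertices. The test alternates between keeping nearest points and taking an algebraic closure, and then solves a linear program that bounds the distance from the input to the planted support.
\end{abstract}

\tableofcontents

\section{Introduction}
\label{sec:intro}

Lower bounds against low-degree polynomials are a standard form of evidence that a testing problem is computationally hard. They are known to miss algebraic algorithms such as Gaussian elimination, and the usual response is that those algorithms break under noise. This paper determines how much noise an efficient algorithm can tolerate while still defeating the low-degree prediction.

\paragraph{The low-degree method.}
For a planted distribution $\PP$ and a null distribution $\QQ$ on a Boolean cube, the degree-$d$ advantage is
\[
 \Adv_{\le d}(\PP,\QQ)=\sup_f\frac{|\E_{\PP}f-\E_{\QQ}f|}{\sqrt{\Var_{\QQ}f}},
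\]
where $f$ ranges over real polynomials of degree at most $d$ and positive variance. If $\QQ$ is uniform, the advantage vanishes precisely when any $d$ coordinates of $\PP$ are independent uniform bits. The surveys \cite{KWB22,Wein25} describe the many problems in which this quantity matches the best known algorithms.

\paragraph{The low-degree conjecture.}
Let $\QQ_n=G(n,1/2)$. The operator $\Tnoise_\varepsilon$ replaces each edge indicator by a fresh uniform bit, independently with probability $\varepsilon$. A test \emph{strongly distinguishes} two distributions if it errs with probability $o(1)$ under each. We use the form of Hopkins's conjecture \cite[Conjecture~2.2.4]{Hop18} considered in \cite{Mao26}.

\begin{conjecture}[Polynomial-time low-degree conjecture]
\label{conj}
Let $\PP_n$ be invariant under vertex relabeling, and suppose that $\Adv_{\le D_n}(\PP_n,\QQ_n)=O(1)$ for some $D_n\ge(\log n)^{1+\Omega(1)}$. Then for each fixed $\varepsilon\in(0,1)$, the distributions $\Tnoise_\varepsilon\PP_n$ and $\QQ_n$ cannot be strongly distinguished in polynomial time.
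\end{conjecture}

Holmgren and Wein \cite{HW21} showed that symmetry cannot be omitted. Counterexamples with nonproduct nulls appear in \cite{BHJK25,JV26}, and a version with full coordinate symmetry is proved in \cite{HKKLMT26}. The two results closest to ours satisfy all the distributional hypotheses of Conjecture~\ref{conj}.
\begin{itemize}
\item \textbf{Quasipolynomial time.} For small $\varepsilon$, Buhai, Hsieh, Jain, and Kothari \cite{BHJK25} obtain zero advantage through degree $n^{1-6\varepsilon}$ and a test with running time $n^{O(\log n)}$. Their signal occupies $O(\log n)$ rows of the adjacency matrix, so $O(n\log n)$ adversarial changes erase it.
\item \textbf{Polynomial time.} Mao \cite{Mao26} disproved Conjecture~\ref{conj}. For each fixed $r\ge3$ he obtains zero advantage through degree $\Theta((\log n)^{r-1})$ and a deterministic $O(n^2)$-time test for resampling rates up to a small constant $\varepsilon_r$. The parameter constraints in his proof force $\varepsilon_r\to0$ as $r\to\infty$. Chen and Li \cite{CL26} later moved this signal into the eigenvectors of a matrix, again for small noise.
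\end{itemize}
These results leave room for two weaker conjectures. Hardness might set in once $\varepsilon$ is close enough to one. Alternatively, it might hold for tests that must survive worst-case corruption of a large constant fraction of the input. We refute both.

\subsection{Our result}

For graphs $X,Y$ on $[n]$, let $\dist(X,Y)$ be the fraction of the $\binom n2$ vertex pairs on which they differ.

\begin{theorem}[Optimal noise tolerance]
\label{thm:main}
Fix $\delta_0,\delta_1\ge0$ with $\delta_0+\delta_1<1/2$. There are constants $c,C>0$ with the following property. Let $r=r(n)$ be an integer with $2\le r\le\log n$, and put
\[
 D_n=\bigl\lfloor\min\{(\log n)^r,\ n^c\}\bigr\rfloor .
\]
For all large $n$ there is a permutation-invariant distribution $\PP_n$ on graphs, together with a uniform randomized test that takes $r$ and a graph and runs in time $n^{C\log r}$, such that:
\begin{enumerate}
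\item Any $D_n$ edge indicators of $\PP_n$ are independent uniform bits. Hence $\Adv_{\le D_n}(\PP_n,\QQ_n)=0$.
\item With probability $1-o(1)$ over $G\sim\QQ_n$, the test outputs \textsc{Null} on every graph $Y$ with $\dist(Y,G)\le\delta_0$, for every outcome of its coins.
\item For every $X$ in the support of $\PP_n$ and every graph $Y$ with $\dist(Y,X)\le\delta_1$, the test outputs \textsc{Planted} on $Y$ with probability $1-o(1)$ over its coins. The error term does not depend on $X$ or $Y$.
\end{enumerate}
Given $O(n\log n)$ bits of advice, one can sample exactly from $\PP_n$ in expected polynomial time.
\end{theorem}

Resampling at rate $\varepsilon$ moves a graph by distance $\varepsilon/2+o(1)$ with high probability. Choosing $\delta_1\in(\varepsilon_0/2,1/2)$ therefore gives the following.

\begin{corollary}[Every resampling rate]
\label{cor:resample}
For every fixed $r\ge2$ and $\varepsilon_0<1$, there is a permutation-invariant $\PP_n$ with zero advantage through degree $\lfloor(\log n)^r\rfloor$ such that one polynomial-time test strongly distinguishes $\Tnoise_\varepsilon\PP_n$ from $G(n,1/2)$ for all $\varepsilon\in[0,\varepsilon_0]$. The same holds with degree $n^{\Omega(1)}$ and running time $n^{O(\log\log n)}$.
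\end{corollary}

\begin{remark}[The constant $1/2$ is optimal]
Let $\PP_n$ be any distribution, and draw $X\sim\PP_n$ and $G\sim\QQ_n$ independently. With high probability $\dist(X,G)=1/2+o(1)$. If $\delta_0+\delta_1>1/2$, some graph $Y=Y(X,G)$ is then within $\delta_0$ of $G$ and within $\delta_1$ of $X$. An adversary holding either sample can draw the other and output $Y$. The two resulting laws are at total variation distance $o(1)$, so no test distinguishes them.
\end{remark}

The table compares the three constructions. All have null distribution $G(n,1/2)$.
\begin{center}
\begin{tabular}{llll}
\toprule
 & Degree fooled & Time & Noise tolerated\\
\midrule
\cite{BHJK25} & $n^{1-6\varepsilon}$ & $n^{O(\log n)}$ & resampling, small $\varepsilon$\\
\cite{Mao26} & any fixed power of $\log n$ & $O(n^2)$ & resampling, $\varepsilon\le\varepsilon_r$\\
Theorem~\ref{thm:main}, $r$ fixed & any fixed power of $\log n$ & $n^{O(1)}$ & adversarial, $\delta_0+\delta_1<1/2$\\
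Theorem~\ref{thm:main}, $r=\lfloor\log n\rfloor$ & $n^{\Omega(1)}$ & $n^{O(\log\log n)}$ & adversarial, $\delta_0+\delta_1<1/2$\\
\bottomrule
\end{tabular}
\end{center}
Our test is randomized, and the exponent of its running time depends on $r$ and on $1/2-\delta_0-\delta_1$. We do not match Mao's deterministic $O(n^2)$ bound.

\subsection{Technical overview}

Mao's test reads $T=\Theta(\log n)$ rows of the adjacency matrix. Before noise, each column of this strip is the value of a low-degree polynomial map at a hidden point. Products of low-degree polynomials span a small space, so the columns become linearly dependent after a monomial lift. The dependence is carried by columns that the noise leaves entirely untouched, and at high noise rates there are no such columns.

We keep three ingredients from \cite{Mao26}: a punctured Reed--Muller code, a random alternating form that turns a code into a graph distribution, and the small dimension of product spaces. We change the code and replace the test.

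\paragraph{One symbol for each group of vertices.}
We work over $\FF_q$ with $q=2^k$ and store the $k$ bits of each code symbol in $k$ different columns. A group of $k$ columns in a strip then represents a point of $\FF_q^T$. For a true group, this point lies in the image of a low-degree map $F:\FF_q^t\to\FF_q^T$. Binary encoding and exhaustive search over vertices also appear in \cite{BHJK25}, with $\Theta(\log n)$ bits per symbol. Here $k=O(\log r)$, so for fixed $r$ we can afford to examine all $k$-tuples.

\paragraph{Closure.}
The larger field lets the test use polynomials on $\FF_q^T$ of degree almost $q$ in each variable. The closure of a set $S$ is the common zero set of all such polynomials that vanish on $S$. Since there are so many of these polynomials, the closure is never much larger than $S$. Yet their compositions with $F$ span a space of dimension only $n^{1-\Omega(1)}$. So the closure of a small random sample of the true points contains almost all the others.

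\paragraph{Shrinking the candidate set.}
Start with all of $\FF_q^T$. In each round, sample $o(n)$ vertices. For every tuple of sampled vertices, keep the tiny fraction of candidates nearest to the observed point, and then take the closure of everything kept. On every input, the candidate set is empty after a constant number of rounds. Almost every true point survives for as long as it is among the candidates nearest to its own observation. In the round when it is lost, many other candidates must therefore be at least as close to that observation. This gives a computable lower bound on the number of errors in its group.

\paragraph{Bounding the distance.}
A linear program adds up these lower bounds without knowing the true groups. Its value is at most the distance to the planted support, up to $o(1)$. Each candidate set is determined by $o(n)$ columns, which permits a union bound over all candidate sets that an adversary could induce. It follows that the value is at least about $1/2-\delta_0$ on every graph within $\delta_0$ of a random one.

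\paragraph{Related techniques.}
Interpolating through all candidate points is the idea behind algebraic list decoding \cite{Sud97,CS03}. Bounds on closures through standard monomials are due to Nie and Wang \cite{NW15} and were sharpened in \cite{GGHNY24}. Our sampling step is the standard argument of \cite{KKT95,Kar98}. For other algebraic attacks on noisy instances that look locally random, see \cite{BLRS26} on noisy XOR and \cite{CGGMW25} on permuted Reed--Solomon codes.

\subsection{Organization and notation}

\paragraph{Organization.}
Section~\ref{sec:dist} builds $\PP_n$ and proves that its small marginals are uniform. Section~\ref{sec:test} describes the test and analyzes it near null graphs and near planted graphs. Section~\ref{sec:discussion} gives extensions and open questions.

\paragraph{Notation and parameters.}
Logarithms have base two. A graph is identified with its adjacency matrix, which has zero diagonal. By increasing $\delta_0$ and $\delta_1$ slightly, we may assume that they are rational. Put
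\[
 \eta=\tfrac12\bigl(\tfrac12-\delta_0-\delta_1\bigr),\qquad \gamma=1/\lceil18/\eta^2\rceil .
\]
Choose a multiple $C_0$ of $1/\gamma$ such that $C_0\ge6/\gamma$ and $30\gamma^{-2}k\le2^{\gamma k/2}$ for all $k\ge C_0$. Define
\[
 k=C_0\lceil\log r\rceil,\quad q=2^k,\quad
 t=\Bigl\lceil\frac{\log n}{(1-\gamma)k}\Bigr\rceil,\quad
 T=\Bigl\lceil\frac{\log n}{\gamma}\Bigr\rceil,\quad
 \Delta=\frac{4r^3q^\gamma}{\gamma},\quad c=\frac{\gamma^2}3,\quad L=2D_n .
\]
Then $q^\gamma$ is an integer, $k=O(\log\log n)$, and $r^3\le q^{\gamma/2}$. We will use the consequences
\begin{equation}
\label{eq:par}
 n\le q^{(1-\gamma)t}\le nq,\qquad n^k\le q^{\gamma T},\qquad T/t\le2k/\gamma,\qquad 30\gamma^{-2}kr^3\le q^\gamma .
\end{equation}
Throughout, $n$ is sufficiently large, and implied constants depend only on $\delta_0,\delta_1$. We fix an $\FF_2$-linear identification of $\FF_q$ with $\FF_2^k$. The Hamming distance $d_H$ always counts bits, so $\FF_q^T$ has diameter $kT$.

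\section{Distributions with uniform small marginals}
\label{sec:dist}

We first find evaluation points on which low-degree polynomials take $L$-wise independent values. We then convert the resulting code into a distribution on graphs.

\subsection{Background on ranks and closures}

Let $W$ be a linear space of polynomials on $\FF_q^d$ that contains the constants. A point $x$ defines the nonzero functional $\ev_x:f\mapsto f(x)$ on $W$. For $S\subseteq\FF_q^d$, let $\rank_W(S)$ be the dimension of the span of $\{\ev_x:x\in S\}$, and let
\[
 \cl_W(S)=\bigl\{y\in\FF_q^d:\ \ev_y\in\operatorname{span}\{\ev_x:x\in S\}\bigr\}.
\]
Thus $\cl_W(\varnothing)=\varnothing$ and $\rank_W(\cl_W(S))=\rank_W(S)\le|S|$. We call $S$ \emph{independent} if its rank is $|S|$.

The next two lemmas are variants of known facts \cite{NW15,GGHNY24}, and we include their short proofs. A \emph{down-set} is a set of nonnegative integer vectors that is closed under decreasing coordinates.

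\begin{lemma}
\label{lem:standard}
For every $S\subseteq\FF_q^d$ there is a down-set $\Lambda\subseteq\{0,\dots,q-1\}^d$ of size $|S|$ such that the monomials $x^a$, $a\in\Lambda$, are linearly independent as functions on $S$.
\end{lemma}

\begin{proof}
List all monomials in graded lexicographic order, and discard each one whose restriction to $S$ lies in the span of the earlier ones. Every function on $S$ is a polynomial, so the remaining monomials form a basis for these functions. The order is compatible with multiplication, so all multiples of a discarded monomial are discarded. Finally, $x_i^q$ is discarded because it agrees with $x_i$.
\end{proof}

\begin{lemma}
\label{lem:box}
Let $h=q^\alpha$ be an integer, where $0<\alpha\le1$, and let $W$ be the space of polynomials on $\FF_q^d$ of degree less than $h$ in each variable. For every $S\subseteq\FF_q^d$,
\[
 \rank_W(S)\ge|S|^\alpha\qquad\text{and}\qquad|\cl_W(S)|\le q^{(1-\alpha)d}\,|S| .
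\]
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:standard}, the first bound follows if every down-set $\Lambda\subseteq\{0,\dots,q-1\}^d$ has at least $|\Lambda|^\alpha$ elements in $\{0,\dots,h-1\}^d$. We use induction on $d$, the case $d=0$ being trivial. Slice $\Lambda$ by its last coordinate. The slices are down-sets of sizes $a_1\ge\dots\ge a_q$, and we put $a_{q+1}=0$. By induction, the number we want is at least $\sum_{i\le h}a_i^\alpha$.

The function $g(z)=(\sum_{i\le h}z_i^\alpha)^{1/\alpha}$ on nonnegative vectors of length $q$ is concave and homogeneous of degree one, hence superadditive. Write $(a_1,\dots,a_q)=\sum_i(a_i-a_{i+1})\mathbf 1_{[i]}$. Since $\min\{i,h\}\ge i^\alpha$ for $1\le i\le q$,
\[
 g(a)\ge\sum_{i=1}^q(a_i-a_{i+1})\min\{i,h\}^{1/\alpha}\ge\sum_{i=1}^q(a_i-a_{i+1})\,i=|\Lambda| .
\]
This completes the induction.

Applying the first bound to $S'=\cl_W(S)$ gives $|S'|^\alpha\le|S|$. Multiplying by $|S'|^{1-\alpha}\le q^{(1-\alpha)d}$ gives the second bound.
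\end{proof}

\subsection{Choosing the evaluation points}

Let $\RM_q(t,\Delta)$ be the space of polynomials on $\FF_q^t$ of total degree at most $\Delta$. We build interpolating polynomials as products of elements of a smaller space. Let $W_0$ be spanned by the monomials on $\FF_q^t$ that involve at most $r^3$ variables and have degree less than $q^\gamma$ in each. In this subsection, rank, closure, and independence refer to $W_0$.

\begin{lemma}
\label{lem:small}
Every $S\subseteq\FF_q^t$ of rank at most $L$ has $|S|\le q^{\gamma t/2}$.
\end{lemma}

\begin{proof}
Suppose that $|S|>q^{\gamma t/2}$. If $r^3\ge t$, the restriction on the number of variables is vacuous. Lemma~\ref{lem:box} then gives $\rank(S)\ge q^{\gamma^2t/2}\ge n^{\gamma^2/2}>2n^c\ge L$.

Now let $r^3<t$, and put $u=\lfloor\gamma t/4\rfloor$. Since $k\ge4/\gamma$, at most $2^tq^u\le q^{\gamma t/2}$ vectors in $\{0,\dots,q-1\}^t$ have $u$ or fewer nonzero coordinates. So the down-set of Lemma~\ref{lem:standard} contains a vector with more than $u$ nonzero coordinates. It therefore contains the exponents of at least $\binom u{3r}$ multilinear monomials of degree $3r$. These belong to $W_0$ because $3r\le r^3$. We have $r<t^{1/3}\le(\log n)^{1/3}$ and $u=\Omega(\log n/\log\log n)$, so $u/(3r)\ge(\log n)^{1/2}$. Hence
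\[
 \rank(S)\ge\binom u{3r}\ge(\log n)^{3r/2}>2(\log n)^r\ge L. \qedhere
\]
\end{proof}

Put $M=\lceil n/k\rceil$. Call an $M$-element set $Z\subseteq\FF_q^t$ \emph{good} if, for every $I\subseteq Z$ with $|I|\le L$, each function $I\to\FF_q$ is the restriction of an element of $\RM_q(t,\Delta)$.

\begin{lemma}
\label{lem:points}
A uniformly random $M$-element set $Z\subseteq\FF_q^t$ is good with probability $1-O(n^{-\gamma/4})$.
\end{lemma}

\begin{proof}
Let $j=4/\gamma$. We first show that, with the stated probability,
\begin{equation}
\label{eq:sparse}
 |I|\le j\cdot\rank(I)\qquad\text{for all }I\subseteq Z\text{ with }|I|\le L .
\end{equation}
A set $I\subseteq\FF_q^t$ of size $w\le L$ that violates this inequality lies in the closure of a nonempty set of at most $w/j$ points. There are at most $q^{tw/j}=q^{\gamma tw/4}$ such sets, and by Lemma~\ref{lem:small} each has a closure of size at most $q^{\gamma t/2}$. So there are at most $q^{3\gamma tw/4}$ violating sets of size $w$. Each lies in $Z$ with probability at most $(M/q^t)^w\le q^{-\gamma tw}$, by \eqref{eq:par}. Thus \eqref{eq:sparse} fails with probability at most $\sum_{w\ge1}q^{-\gamma tw/4}=O(n^{-\gamma/4})$.

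Assume \eqref{eq:sparse}, and fix $x\in I\subseteq Z$ with $|I|\le L$. It suffices to find a polynomial of degree at most $\Delta$ that vanishes on $I\setminus\{x\}$ but not at $x$. The matroid covering theorem \cite{Edm65} states that a finite family of vectors is a union of $j$ linearly independent subfamilies if every subfamily has size at most $j$ times its rank. Hence $I\setminus\{x\}=I_1\cup\dots\cup I_j$ with each $I_\ell$ independent.

For each $\ell$ we find a polynomial $g_\ell$ of degree at most $r^3q^\gamma$ that vanishes on $I_\ell$ but not at $x$. If $x\notin\cl(I_\ell)$, some element of $W_0$ does this. Otherwise $\ev_x=\sum_{y\in I_\ell}a_y\ev_y$, with $a_z\ne0$ for some $z\in I_\ell$. By independence, some $g\in W_0$ equals one at $z$ and zero on the rest of $I_\ell$. Then $g(x)=a_z\ne0$. Let $g_\ell$ be the product of $g$ and an affine function that vanishes at $z$ but not at $x$. Its degree is at most $r^3(q^\gamma-1)+1$.

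The product $g_1\cdots g_j$ has degree at most $jr^3q^\gamma=\Delta$ and is the required polynomial.
\end{proof}

\subsection{The graph distribution and its marginals}

Fix a good set $Z=\{x_1,\dots,x_M\}$. For $f\in\RM_q(t,\Delta)$, write out the bits of $f(x_1),\dots,f(x_M)$ in order and keep the first $n$. The resulting strings form a binary linear code $\mathcal C\subseteq\FF_2^n$. Let $V\in\FF_2^{K\times n}$ be a matrix whose rows span $\mathcal C$.

We apply the construction of \cite[Section~2.2]{Mao26} to this code. Draw a uniformly random symmetric matrix $B\in\FF_2^{K\times K}$ with zero diagonal, which is the matrix of a uniform alternating form. Independently draw a uniform $n\times n$ permutation matrix $P$. Let $\PP_n$ be the law of
\[
 X=PV^\top BVP^\top .
\]
This matrix is symmetric with zero diagonal, and its law is invariant under relabeling.

\begin{proposition}
\label{prop:marginals}
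Under $\PP_n$, any $L$ fixed vertices induce a uniformly random graph. In particular, any $D_n$ edge indicators are independent and uniform.
\end{proposition}

\begin{proof}
Any $L$ coordinates of $\mathcal C$ involve at most $L$ points of $Z$. Since $Z$ is good, $\mathcal C$ takes all $2^L$ values on these coordinates. Hence any $L$ columns of $V$ are linearly independent.

Condition on $P$. The induced subgraph is $U^\top BU$, where $U$ consists of $L$ columns of $V$. Choose $H$ with $HU=I_L$. If $A$ is symmetric with zero diagonal, then so is $H^\top AH$, and $U^\top(H^\top AH)U=A$. So the linear map $B\mapsto U^\top BU$ is onto the adjacency matrices on $L$ vertices, and it sends the uniform distribution to the uniform distribution. Finally, $D_n$ edges have at most $L$ endpoints.
\end{proof}

From now on, a \emph{tuple} is an ordered list of $k$ distinct vertices. Let $R$ be a set of $T$ vertices. For a graph $Y$, write $Y_{R,v}=(Y_{uv})_{u\in R}\in\FF_2^T$. For a tuple $\tau=(v_1,\dots,v_k)$, let $Y_{R,\tau}\in\FF_q^T$ be the point whose coordinate indexed by $u\in R$ has bits $(Y_{uv_1},\dots,Y_{uv_k})$.

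Let $W$ be the space of polynomials on $\FF_q^T$ of degree less than $q^{1-4\gamma}$ in each variable. The test uses only the following property of the planted graphs.

\begin{proposition}
\label{prop:structure}
For every $X$ in the support of $\PP_n$, there are $\lfloor n/k\rfloor$ pairwise disjoint tuples $\tau_1,\tau_2,\dots$ such that, for every set $R$ of $T$ vertices,
\[
 \rank_W\{X_{R,\tau_i}:1\le i\le\lfloor n/k\rfloor\}\le(nq)^{1-\gamma}.
\]
\end{proposition}

\begin{proof}
Let $\tau_i$ be the image, under the relabeling, of the $k$ coordinates that hold the value at $x_i$. Every row of $V^\top BV$ lies in $\mathcal C$. So for each vertex $u$ there is $f_u\in\RM_q(t,\Delta)$ such that the entries of row $u$ of $X$ along $\tau_i$ are the bits of $f_u(x_i)$, for all $i$. With $F=(f_u)_{u\in R}$, this says that $X_{R,\tau_i}=F(x_i)$.

The rank in question is at most the dimension of $\{g\circ F:g\in W\}$. These are polynomials in $t$ variables of total degree at most $d=Tq^{1-4\gamma}\Delta$. By \eqref{eq:par}, $d/t\le8\gamma^{-2}kr^3q^{1-3\gamma}$. The dimension is therefore at most
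\begin{equation}
\label{eq:dim}
 \binom{t+d}{t}\le\bigl(e(1+d/t)\bigr)^t\le\bigl(30\gamma^{-2}kr^3q^{1-3\gamma}\bigr)^t\le q^{(1-2\gamma)t}\le(nq)^{1-\gamma}.
\end{equation}
The last step uses $1-2\gamma\le(1-\gamma)^2$ and \eqref{eq:par}.
\end{proof}

\section{A distinguisher that tolerates adversarial noise}
\label{sec:test}

We define a statistic $\Phi(Y)$ and show that it is large near a random graph and small near the planted support. In this section, closures are taken in $\FF_q^T$ with respect to $W$.

\subsection{The closure test}

Put $\kappa=q^{-6\gamma T}$. For a nonempty set $S\subseteq\FF_q^T$ and a point $y\in\FF_q^T$, define
\begin{align*}
 \rho_S(y)&=\min\bigl\{d\ge0:\ \text{at least }\kappa|S|\text{ points }z\in S\text{ have }d_H(y,z)\le d\bigr\},\\
 \Near_S(y)&=\{z\in S:\ d_H(y,z)<\rho_S(y)\}.
\end{align*}
Set $\Near_\varnothing(y)=\varnothing$. Minimality and the triangle inequality give
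\begin{equation}
\label{eq:near}
 |\Near_S(y)|\le\kappa|S|,\qquad|\rho_S(y)-\rho_S(y')|\le d_H(y,y').
\end{equation}

\paragraph{Candidate sets.}
Let $b=1/\gamma+1$ and $p=2^{-\lceil\log\log n\rceil}$. Draw independent \emph{seeds} $\Pi_1,\dots,\Pi_b\subseteq[n]$, each containing every vertex independently with probability $p$. The seeds are \emph{small} if each has at most $2n/\log n$ elements. By a Chernoff bound, this holds with probability $1-o(1)$.

Split the first $T\lfloor n/T\rfloor$ vertices into \emph{blocks} of $T$ consecutive vertices. For each block $R$, define
\begin{equation}
\label{eq:rec}
 S_0=\FF_q^T,\qquad
 S_a=\cl\Bigl(\bigcup_{\tau\subseteq\Pi_a}\Near_{S_{a-1}}(Y_{R,\tau})\Bigr)\quad(1\le a\le b),
\end{equation}
where the union is over all tuples of vertices of $\Pi_a$. For an arbitrary tuple $\tau$, let
\[
 \cost_R(\tau)=\min\{\rho_{S_a}(Y_{R,\tau}):\ 0\le a<b,\ S_a\ne\varnothing\}.
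\]

\begin{lemma}
\label{lem:empty}
For every graph, every block, and all seeds, $S_b=\varnothing$.
\end{lemma}

\begin{proof}
Lemma~\ref{lem:box} with $\alpha=1-4\gamma$, together with \eqref{eq:par} and \eqref{eq:near}, gives
\[
 |S_a|\le q^{4\gamma T}\cdot n^k\cdot\kappa\,|S_{a-1}|\le q^{-\gamma T}|S_{a-1}| .
\]
Hence $|S_b|\le q^{T-b\gamma T}<1$.
\end{proof}

\paragraph{The statistic.}
Let $\val_R$ be the optimum of the following linear program in real variables $(\varphi_v)_{v\in[n]}$:
\begin{equation}
\label{eq:lp}
\begin{aligned}
 \text{maximize}\quad&\textstyle\sum_v\varphi_v\\
 \text{subject to}\quad&\varphi_v\le T&&\text{for every vertex }v,\\
 &\textstyle\sum_{v\in\tau}\varphi_v\le\cost_R(\tau)&&\text{for every tuple }\tau .
\end{aligned}
\end{equation}
The zero vector is feasible, and the objective is at most $nT$. Define $\Phi(Y)=n^{-2}\sum_R\val_R$. The full test is Algorithm~\ref{alg:test}. It makes no use of the set $Z$.

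\begin{algorithm}[htbp]
\DontPrintSemicolon
\LinesNumbered
\caption{Closure test}\label{alg:test}
\KwIn{A graph $Y$ on $[n]$ and the integer $r$.}
Draw the seeds $\Pi_1,\dots,\Pi_b$\;
\lIf{the seeds are not small}{\Return \textsc{Null}}
\ForEach{block $R$}{
 Compute $S_0,\dots,S_b$ from \eqref{eq:rec}\;
 Compute $\cost_R(\tau)$ for all tuples $\tau$, and solve \eqref{eq:lp}\;
}
\lIf{$\Phi(Y)\le\delta_1+\eta$}{\Return \textsc{Planted}}
\Return \textsc{Null}\;
\end{algorithm}

\subsection{The statistic near the null distribution}

\begin{lemma}
\label{lem:null}
With probability $1-o(1)$ over $G\sim\QQ_n$, the bound
\[
 \Phi(Y)\ge\frac{1-\eta}{2}-\dist(Y,G)-o(1)
\]
holds simultaneously for all graphs $Y$ and all small seeds.
\end{lemma}

\begin{proof}
Call a sequence $\mathcal S=(S_0,\dots,S_{b-1})$ \emph{attainable} if \eqref{eq:rec} produces it for some graph, some block, and some small seeds. Such a sequence is determined by the lists $(Y_{R,v})_{v\in\Pi_a}$, each of which has at most $2n/\log n$ vectors from $\FF_2^T$. So the number of attainable sequences is at most
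\[
 (2^T+1)^{2bn/\log n}=2^{O(nT/\log n)} .
\]
This family does not depend on $G$.

Fix an attainable $\mathcal S$. Call $y\in\FF_q^T$ \emph{close} if $\rho_{S_a}(y)\le(1-\eta)kT/2$ for some nonempty $S_a$ in $\mathcal S$. For uniform $y$ and any fixed $z$, Hoeffding's inequality gives
\[
 \Pr\{d_H(y,z)\le(1-\eta)kT/2\}\le e^{-\eta^2kT/2}\le q^{-9\gamma T}.
\]
If $y$ is close, then at least a $\kappa$ fraction of some $S_a$ lies within this distance of $y$. By Markov's inequality, $y$ is close with probability at most $bq^{-9\gamma T}/\kappa=bq^{-3\gamma T}$.

Also fix a block $R$, and put $\ell=\lceil n/\sqrt{\log n}\,\rceil$. For tuples $\tau$ that are pairwise disjoint and avoid $R$, the points $G_{R,\tau}$ are independent and uniform. So the probability that there are $\ell$ such tuples with every $G_{R,\tau}$ close is at most
\[
 \bigl(n^k\cdot bq^{-3\gamma T}\bigr)^\ell\le q^{-\gamma T\ell}\le2^{-nT/\sqrt{\log n}} .
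\]
A union bound shows that, with probability $1-o(1)$, this happens for no block and no attainable sequence. Fix a graph $G$ with that property.

Now take any $Y$, any small seeds, and any block $R$, and let $\mathcal S$ be the sequence they produce. Choose a maximal family of pairwise disjoint tuples that avoid $R$ and have $G_{R,\tau}$ close. Let $E$ consist of $R$ and the vertices of these tuples. Then $|E|\le T+k\ell$, and $G_{R,\tau}$ is not close for any tuple $\tau$ that avoids $E$. Define
\[
 \varphi_v=\begin{cases}(1-\eta)T/2-d_H(Y_{R,v},G_{R,v}),&v\notin E,\\ -kT,&v\in E.\end{cases}
\]
We check that $\varphi$ is feasible for \eqref{eq:lp}. Every entry is at most $T$. If $\tau$ meets $E$, then $\sum_{v\in\tau}\varphi_v\le0\le\cost_R(\tau)$. If $\tau$ avoids $E$, then \eqref{eq:near} gives
\[
 \cost_R(\tau)\ge(1-\eta)kT/2-d_H(Y_{R,\tau},G_{R,\tau})=\sum_{v\in\tau}\varphi_v .
\]
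Therefore
\[
 \val_R\ge(1-\eta)nT/2-\sum_{v\in[n]}d_H(Y_{R,v},G_{R,v})-(k+1)T|E| .
\]
The last term is $o(nT)$ because $k=O(\log\log n)$. The matrices $Y$ and $G$ differ in at most $n^2\dist(Y,G)$ entries, so summing over the $\lfloor n/T\rfloor$ blocks proves the lemma.
\end{proof}

\subsection{The statistic near the planted support}

We need a standard fact about random sampling \cite{KKT95,Kar98}.

\begin{lemma}
\label{lem:sample}
Consider a finite family of vectors of rank at most $N$, and select each member independently with probability $\theta>0$. The expected number of members outside the span of the selected ones is at most $N/\theta$.
\end{lemma}

\begin{proof}
Reveal the selections in a fixed order. Call a member \emph{new} if it is outside the span of those selected before it. A new member is selected with conditional probability $\theta$, and at most $N$ new members are ever selected. So the expected number of new members is at most $N/\theta$. Every member outside the final span is new.
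\end{proof}

\begin{lemma}
\label{lem:planted}
Let $X$ be in the support of $\PP_n$, and let $Y$ be any graph. With probability $1-o(1)$ over the seeds,
\[
 \Phi(Y)\le\dist(Y,X)+o(1).
\]
Both error terms are uniform in $X$ and $Y$.
\end{lemma}

\begin{proof}
Take the tuples $\tau_i$ from Proposition~\ref{prop:structure}. Fix a block $R$, and write $z_i=X_{R,\tau_i}$ and $y_i=Y_{R,\tau_i}$. For $1\le a\le b$, let
\[
 A_a=\{i:\ z_i\in\Near_{S_{a-1}}(y_i)\}.
\]
Say that $i$ is \emph{missed in round $a$} if $i\in A_a$ and $z_i\notin S_a$. Let $m_R$ be the number of indices missed in at least one round.

We first bound $\E m_R$. Condition on $\Pi_1,\dots,\Pi_{a-1}$, which determine $A_a$. The tuples are disjoint, so the events $\tau_i\subseteq\Pi_a$ are independent, each with probability $p^k$. Call $i\in A_a$ selected if its event occurs. For a selected $i$, the point $z_i$ belongs to the union in \eqref{eq:rec}. Hence an index $i$ can be missed in round $a$ only if $\ev_{z_i}$ lies outside the span of the functionals of the selected indices. Proposition~\ref{prop:structure} and Lemma~\ref{lem:sample} give
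\[
 \E m_R\le b\,(nq)^{1-\gamma}p^{-k}=n^{1-\gamma+o(1)},
\]
since $qp^{-k}=2^{O((\log\log n)^2)}$. By Markov's inequality, with probability $1-o(1)$,
\begin{equation}
\label{eq:missed}
 \sum_Rm_R\le n^{2-\gamma/2}/T .
\end{equation}

Next suppose that $i$ is never missed. We have $z_i\in S_0$, and $S_b$ is empty by Lemma~\ref{lem:empty}. So $z_i\in S_{a-1}\setminus S_a$ for some $a$. Because $i$ is not missed in round $a$, the point $z_i$ lies in $S_{a-1}$ but outside $\Near_{S_{a-1}}(y_i)$. Thus
\[
 \cost_R(\tau_i)\le\rho_{S_{a-1}}(y_i)\le d_H(y_i,z_i).
\]

Let $\varphi$ be feasible for \eqref{eq:lp}. Add up the constraints for the tuples $\tau_i$ that are never missed. At most $k(m_R+1)$ vertices remain, and for these we use $\varphi_v\le T$. This gives
\[
 \val_R\le\sum_{v\in[n]}d_H(Y_{R,v},X_{R,v})+kT(m_R+1).
\]
Summing over blocks and applying \eqref{eq:missed}, we obtain $\Phi(Y)\le\dist(Y,X)+kn^{-\gamma/2}+k/n$.
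\end{proof}

\subsection{Completing the proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Item 1 is Proposition~\ref{prop:marginals}.

For item 2, let $G$ satisfy the conclusion of Lemma~\ref{lem:null}, and let $\dist(Y,G)\le\delta_0$. If the seeds are not small, the test outputs \textsc{Null}. If they are small, the identity $1/2-\delta_0=\delta_1+2\eta$ gives
\[
 \Phi(Y)\ge\delta_1+3\eta/2-o(1)>\delta_1+\eta,
\]
and the output is again \textsc{Null}.

For item 3, with probability $1-o(1)$ the seeds are small and the bound of Lemma~\ref{lem:planted} holds. Then $\Phi(Y)\le\delta_1+o(1)$, so the test outputs \textsc{Planted}.

We turn to the running time. The space $\FF_q^T$ has $2^{kT}\le n^{2k/\gamma}$ points, so the sets $S_a$ can be stored explicitly. Radii and near sets are found by enumeration. A closure is found by Gaussian elimination on the matrix that evaluates the monomials of $W$ at all points, which has at most $q^T$ rows and columns. The program \eqref{eq:lp} has $n$ variables, at most $n^k+n$ constraints, and integer coefficients bounded by $kT$. The total time is $n^{O(k/\gamma)}$, which is at most $n^{C\log r}$ for a suitable $C$.

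The sampler receives the list $x_1,\dots,x_M$ as advice, which takes $Mtk=O(n\log n)$ bits. By \eqref{eq:dim}, there are at most $nq$ monomials of degree at most $\Delta$. Multiplying each by the elements of an $\FF_2$-basis of $\FF_q$ and evaluating on $Z$ produces $V$ in polynomial time. The sampler then draws $B$ and $P$ and outputs $PV^\top BVP^\top$.
\end{proof}

\section{Discussion and open problems}
\label{sec:discussion}

\paragraph{Sampling without advice.}
The test and its error bounds do not depend on $Z$. Items 1--3 of Theorem~\ref{thm:main} therefore also hold for the mixture of the distributions $\PP_n$ over a uniformly random good set. By Lemma~\ref{lem:points}, drawing $Z$ at random without checking it samples this mixture to within total variation distance $O(n^{-\gamma/4})$, with no advice. As in \cite{Mao26}, we do not know how to sample the construction exactly without advice in polynomial time.

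\paragraph{Gaussian observations.}
Following \cite{KK14,BHJK25,Mao26}, replace each bit $X_e$ by $(-1)^{X_e}|g_e|$, where the $g_e$ are independent standard Gaussians. Any $D_n$ coordinates are then independent standard Gaussians. Ornstein--Uhlenbeck noise with correlation $\lambda>0$ flips the signs independently with probability $\arccos(\lambda)/\pi<1/2$. Running our test on the signs gives a polynomial-time counterexample for the Gaussian null at every fixed positive correlation.

\paragraph{Degree and running time.}
Letting $r$ grow slowly shows that time $n^{\omega(1)}$, with an arbitrarily slowly growing exponent, suffices to beat degree $(\log n)^{\omega(1)}$. We do not know whether a polynomial-time test can beat such degrees while tolerating a constant fraction of adversarial changes. We also do not know whether the exponent of the running time has to grow as $\delta_0+\delta_1$ approaches $1/2$.

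\paragraph{Possible repairs.}
At polylogarithmic degree, Conjecture~\ref{conj} stays false for every resampling rate below one, and for all adversarial budgets below the point at which testing becomes impossible for every planted distribution. Strengthening the noise in either of these ways cannot repair it. This supports the suggestion in \cite{Mao26} that a correct version needs a further hypothesis on the planted distribution itself.

\end{document}
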